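\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{{\intercal}}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }

\title{Tracking the Global Performative Optimum\\ in Networks with Local Decision-Dependent Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online feedback optimization with decision-dependent distributions usually settles for performatively stable points, because the true problem is nonconvex and involves an unknown distributional map. We show that its \emph{global} optimum can be tracked in a network of $d$ comparable assets with \emph{local} responses: each asset reacts only to its own $k$-dimensional input and to a random shock shared by all. The responses are bounded and $L$-Lipschitz in mean, but otherwise unknown and arbitrarily correlated. Cost and constraints are smooth convex functions of a linear output. No small-gain condition, Slater condition, or dual bound is needed. Given the network sensitivities and metered responses, a randomized primal-dual algorithm keeps the expected optimality gap and constraint violation at $\widetilde O((L^k\delta)^{1/(k+3)}+1/d+\eps_m)$ at every step after a transient, where $\delta$ is the drift per step and $\eps_m$ the measurement error. This is minimax optimal up to logarithms when $d\ge200$ and $\delta\ge 2^{-d/20}$. If the responses drift at a slower rate $\delta_\nu$, and $d$ exceeds a polynomial in $L$ and the inverse error, the minimax error is $\min\{(L^k\delta)^{1/(k+3)},(L^k\delta_\nu)^{1/(k+4)}\}+\delta+\eps_m$ up to logarithms.
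\end{abstract}

\tableofcontents

\section{Introduction}
\label{s:intro}

In online feedback optimization (OFO), an optimization algorithm runs in closed loop with a plant and uses measurements in place of a disturbance model \cite{bds19,haus24}. When the plant contains price-responsive assets, the input also changes the distribution of the plant's random parameters. Lauand and Dall'Anese \cite{ld26} describe this situation by
\begin{equation}
y_n=Fu_n+G\Phi_n+r_n,\qquad \Phi_n\sim\mathcal D(u_n),
\label{e:plant}
\end{equation}
with input $u_n$, output $y_n\in\R^m$, an unmeasured disturbance $r_n$ (written here in output coordinates), and an unknown distributional map $\mathcal D$. At time $n$ the operator would like to solve
\begin{equation}
\begin{aligned}
f^*_n:=\min_u\ & f^{(n)}_0(u)\quad\text{subject to}\quad f_j^{(n)}(u)\le0,\quad j=1,\dots,M,\\
\text{where}\quad & f_j^{(n)}(u):=\E_{\Phi\sim\mathcal D(u)}\big[g_j^{(n)}(Fu+G\Phi+r_n)\big].
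\end{aligned}
\label{e:prob}
\end{equation}
A solution is called a performative optimum.

Although the $g_j^{(n)}$ are convex, \eqref{e:prob} is in general nonconvex. Its gradients involve the unknown map, and the size of its multipliers is unknown too. For these reasons \cite{ld26} changes the target. It tracks the performatively stable points of a regularized Lagrangian, which are optimal only when the distribution is held fixed. The resulting bound needs a small-gain condition, namely that $\mathcal D$ has a small Lipschitz constant relative to the regularization. It also contains a term for guessing the dual set incorrectly. Moreover, a stable point can be far from solving \eqref{e:prob}: in Section~\ref{s:example} it offers no incentive and obtains no service. For general Lipschitz maps, some change of target is hard to avoid, since the worst-case cost of global optimization is exponential in the dimension of $u$.

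We show that the original target can be kept for the networks that motivate the model. Suppose that there are $d$ assets, with inputs $u_i\in[0,1]^k$ and responses
\begin{equation}
\Phi_{n,i}=\nu_i^{(n)}(u_{n,i},\gamma_n),\qquad i=1,\dots,d,
\label{e:local}
\end{equation}
where $\{\gamma_n\}$ is i.i.d.\ and unobserved. We call such responses \emph{local}: an asset does not react to the inputs of other assets. The shock $\gamma_n$ is shared, so the responses can be arbitrarily dependent and their marginal laws do not determine \eqref{e:prob}. The functions $\nu_i^{(n)}$ need not be monotone, smooth, or parametric, and they may change with time.

\head{Contributions:}
Let $\Err_n$ be the larger of the expected optimality gap and the expected constraint violation for \eqref{e:prob} at the single time $n$; see \eqref{e:err}. Let $\delta$ bound the drift per step of all problem data, $\delta_\nu\le\delta$ the drift of the responses, and $\eps_m$ the measurement error. For this summary, take assets of equal size with bounded responses that are $L$-Lipschitz in mean, smooth convex $g_j^{(n)}$, and a feasible problem. The controller knows $F$ and $G$ and observes $\Phi_n$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $k$ and in the logarithms of $M$, $L$, and the inverse error.

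(i) A randomized primal-dual algorithm achieves, at every time after a transient,
\begin{equation}
\Err_n=\widetilde O\Big((L^k\delta)^{\frac1{k+3}}+\frac1d+\eps_m\Big)
\label{e:rate1}
\end{equation}
(Theorem~\ref{t:pd}). The comparison is with the global optimum, $L$ is arbitrary, and neither Slater's condition nor a dual bound is used. The transient depends only on $L$, $k$, and the target accuracy. A variant needs no knowledge of $F$, $G$, or $\Phi_n$, at a cost polynomial in $d$.

(ii) Every term of \eqref{e:rate1} is necessary when $d\ge200$ and $\delta_\nu=\delta\ge2^{-d/20}$ (Theorem~\ref{t:lower}). In particular, with $m=d$ outputs, the term $1/d$ is an information-theoretic limit, whatever the computing power.

(iii) For networks of polynomial size, in the sense of Corollary~\ref{t:minimax}, and any $\delta_\nu\le\delta$, the minimax steady-state error is
\begin{equation}
\widetilde\Theta\Big(\min\Big\{1,\ (L^k\delta)^{\frac1{k+3}},\ (L^k\delta_\nu)^{\frac1{k+4}}\Big\}+\delta+\eps_m\Big).
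\label{e:rate2}
\end{equation}
The exponent $1/(k+4)$ is attained by a second algorithm (Theorem~\ref{t:scen}). It estimates the cost and constraints at all inputs at once, from a number of time steps independent of $d$. For a time-invariant map, as in \cite{ld26}, \eqref{e:rate2} becomes $\widetilde\Theta(\delta+\eps_m)$. In a large network with such a map, the unknown nonconvex response therefore does not change the order of the steady-state error, up to logarithms.

\head{Relevant Literature:}
\emph{Online Feedback Optimization.} The stochastic analyses in \cite{lb25,ld26} rest on strong convexity or strong monotonicity. Model-free OFO reaches approximate stationary points of nonconvex problems \cite{he22}. Lechowicz, Comden, and Bernstein \cite{lcb24} ask whether individual incentives can be optimized efficiently when responses are arbitrary. Their guarantees assume that the resulting problem is convex and satisfies Slater's condition. Our results remove both assumptions for local responses.

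\emph{Optimization with Decision-Dependent Distributions.} Stable points are computable under small-gain conditions \cite{per20,wd23,wang23} and are PPAD-hard beyond them \cite{ana26}, whereas stable mixtures can be found by no-regret learning \cite{fp26}. Guarantees of performative optimality use a convex risk or a location-type model \cite{mil21,yc23,lz26}, or have a worst-case cost exponential in the dimension \cite{jag22}. Other recent methods target stationarity \cite{du26}.

\emph{Aggregation and Bandits.} The convexifying effect of aggregation is classical \cite{ae76}. The closest work to ours is that of Bonnans et al.\ \cite{bon23}, who prove an $O(1/d)$ gap for randomized relaxations in Hilbert space. They treat a known static problem, without coupling constraints, using exact best responses. Lemma~\ref{t:convex} is a version of their idea that can be driven by one measurement. No-regret learning by many small agents appears in \cite{bel06}. Related bandit results constrain time averages \cite{ad14}, or assume independent arms and an optimization oracle \cite{chen16}. For one asset without constraints, the exponent $1/(k+3)$ is what one obtains for time-averaged regret by combining \cite{kle04} and \cite{bgz14}. Our drift lower bound adapts their constructions.

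Our first algorithm uses exponential weights \cite{auer02} and applies a running average of its iterates, following \cite{cut19}. Exponential multipliers that avoid Slater's condition are known in online convex optimization, where they give cumulative guarantees \cite{sv24,yll26,agg26}. We use a normalization by the running maximum, in the manner of Az\'ema and Yor \cite{ay79}. The second algorithm uses Horvitz--Thompson weighting \cite{ht52}. Experimentation across a population is used for local optimization in \cite{wx21}.

\section{Main Results}
\label{s:main}

\subsection{Preliminaries}

\head{Notation:}
The norm $\|\cdot\|$ is Euclidean, $[z]_+=\max\{z,0\}$, and $C,c$ are positive absolute constants. Each asset has a known size $w_i>0$, with $\sum_iw_i=1$. Put $H:=\sum_iw_i^2$, so that $H=1/d$ for equal sizes. If $F_i,G_i$ are the blocks of $F,G$ belonging to asset $i$, its normalized contribution is
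\[
x_i^{(n)}(a,\gamma):=w_i^{-1}\big(F_ia+G_i\nu_i^{(n)}(a,\gamma)\big),\qquad a\in[0,1]^k .
\]
Thus $y_n=r_n+\sum_iw_ix_{n,i}$, where $x_{n,i}:=x_i^{(n)}(u_{n,i},\gamma_n)$. Local costs, such as payments, are included by appending them to $\Phi_{n,i}$ and their weighted sum to $y_n$. They need not be convex.

A controller chooses $u_n$ from past measurements, the functions $g_j^{(s)}$ with $s<n$, and its random seeds. Let $\clF_n$ be generated by all seeds, shocks, and measurements before time $n$. The seed at time $n$, the shock $\gamma_n$, and $\clF_n$ are independent.

\head{(A1)} For $0\le j\le M$, the function $g_j^{(n)}$ is convex and $1$-Lipschitz, its gradient is $1$-Lipschitz, and $|g_j^{(n)}(0)|\le1$. We take $M\ge1$.

\head{(A2)} The responses have the form \eqref{e:local}, with $\|x_i^{(n)}(a,\gamma)\|\le1$ and $\|r_n\|\le1$. For some $L\ge1$,
\[
\E\|x_i^{(n)}(a,\gamma)-x_i^{(n)}(a',\gamma)\|\le L\|a-a'\|_\infty .
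\]

\head{(A3)} The data $x_i^{(n)}(\cdot,\cdot)$, $r_n$, $g_j^{(n)}$ are deterministic. For some $0\le\delta_\nu\le\delta\le1$, all $a$, and all $\|y\|\le2$,
\[
\E\|x_i^{(n+1)}(a,\gamma)-x_i^{(n)}(a,\gamma)\|\le\delta_\nu,\qquad
\|r_{n+1}-r_n\|\le\delta,\qquad
|g_j^{(n+1)}(y)-g_j^{(n)}(y)|\le\delta .
\]

\head{(A4)} After applying $u_n$, the controller observes each $x_{n,i}$ and a measurement $\hat y_n$ with $\|\hat y_n-y_n\|\le\eps_m\le1$. The error may be biased.

\head{(A5)} Problem \eqref{e:prob} is feasible for each $n$.

\smallskip
The unit constants are a normalization. Since outputs are bounded, any convex function with Lipschitz gradient satisfies (A1) after rescaling and modification outside a ball. Compared with \cite{ld26}, we add locality, fixed box constraints on the inputs, almost-sure bounds in place of fourth moments, and knowledge of $G$. We drop the small-gain condition, Slater's condition, convexity of local costs, time-invariance of the map, and any assumption that the solutions move slowly.

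Optimizers of \eqref{e:prob} can be nonunique and can jump, so we measure error in value. Let $p_n$ be the law of $u_n$ given $\clF_n$, write $f_j^{(n)}(p):=\E_{u\sim p}f_j^{(n)}(u)$, and define
\begin{equation}
\Err_n:=\max\Big\{\E f_0^{(n)}(p_n)-f_n^*,\ \ \E\max_{1\le j\le M}\big[f_j^{(n)}(p_n)\big]_+\Big\}.
\label{e:err}
\end{equation}
There is no averaging over time. Both of our algorithms use product laws $p_n$, and changing $u_i$ changes $f_j^{(n)}$ by at most $2w_i$. By bounded differences, $f_j^{(n)}(u_n)$ is then conditionally sub-Gaussian with variance proxy $H$. Hence the input actually applied satisfies
\[
\E\max_{1\le j\le M}[f_j^{(n)}(u_n)]_+\le\Err_n+\sqrt{2H\log(M+1)} .
\]

Each algorithm has one accuracy parameter $\eps\in(0,1/2]$. Let $\clA$ be the set of centers of a partition of $[0,1]^k$ into $K:=\lceil L/\eps\rceil^k$ equal cubes. Let $\clP$ be the set of product laws on $\clA^d$, identified with their tuples of marginals; averages in $\clP$ are taken marginal by marginal. We identify a point of $\clA^d$ with its point mass and write $\langle\ell,p\rangle:=\sum_iw_i\sum_{a}\ell_i(a)p_i(a)$. Each algorithm also has a window length $W$, and we put
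\[
\chi:=1+\log(MKW).
\]

\subsection{Analysis of the Randomized Primal-Dual Algorithm}

After each measurement, asset $i$ is assigned a score $s_{n,j,i}\in[0,S]$ for each $0\le j\le M$. We allow two choices:
\begin{align}
s_{n,j,i}&=1+\nabla g_j^{(n)}(\hat y_n)^\tp x_{n,i}, & S&=4, & \eps_s&=\eps_m;
\label{e:score1}\\
s_{n,j,i}&=d\,\big(4+g_j^{(n)}(\hat y_n)\big), & S&=8d, & \eps_s&=d\eps_m .
\label{e:score2}
\end{align}
The second is for equal sizes $w_i=1/d$ and uses only the measured output. In both cases, the mean scores act as approximate subgradients on all of $\clP$.

\begin{lemma}
\label{t:convex}
Suppose that (A1), (A2), and (A4) hold and that $p_n\in\clP$ has full support. Let $\ell_{n,j,i}(a):=\E[s_{n,j,i}\mid\clF_n,u_{n,i}=a]$. Then, for all $q\in\clP$ and $0\le j\le M$,
\[
f_j^{(n)}(q)\ge f_j^{(n)}(p_n)+\langle\ell_{n,j},q-p_n\rangle-(2H+\eps_s)\max_i\|q_i-p_{n,i}\|_1 .
\]
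\end{lemma}

The error does not involve $L$, which is why no small-gain condition appears. It is also proportional to the distance between $q$ and $p_n$, which is what allows a guarantee at each time step.

Set
\[
W=\Big\lceil \frac{S^2K}{\eps^2}\Big\rceil,\qquad J=\Big\lceil\log_2\frac1\eps\Big\rceil,\qquad
\alpha=\frac1{2\eps W},\qquad\theta=\frac1{8\chi\eps W},\qquad\rho=(3J+11)\eps .
\]
The algorithm runs in epochs of $W$ steps, indexed locally by $t=1,\dots,W$. An epoch starts with $\kappa_1=(1/M,\dots,1/M)$ and with $p_0$ equal to the last law of the preceding epoch (uniform in the first epoch). At step $t$, compute
\begin{equation}
\begin{gathered}
b_t=\max_{\tau\le t}\|\kappa_\tau\|_1^{1/2},\qquad \lambda_t=\kappa_t/b_t,\\
q_{t,i}(a)\propto\exp\Big(-\frac{\alpha}{b_t}\sum_{\tau<t}\hat\ell_{\tau,i}(a)\Big),\qquad
p_t=\frac{Wp_0+q_1+\dots+q_t}{W+t}.
\end{gathered}
\label{e:alg1}
\end{equation}
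Then apply $u_t\sim p_t$, measure, and update, for $1\le j\le M$,
\begin{equation}
\begin{aligned}
\hat\ell_{t,i}(a)&=\frac{\ind\{u_{t,i}=a\}}{p_{t,i}(a)}\Big(s_{t,0,i}+\sum_{j'=1}^M\lambda_{t,j'}s_{t,j',i}\Big),\\
\hat A_{t,j}&=g_j^{(t)}(\hat y_t)+\sum_iw_is_{t,j,i}\Big(\frac{q_{t,i}(u_{t,i})}{p_{t,i}(u_{t,i})}-1\Big),\\
\kappa_{t+1,j}&=\kappa_{t,j}\big(1+\theta(\hat A_{t,j}-\rho)\big).
\end{aligned}
\label{e:alg2}
\end{equation}
Note that $\|\lambda_t\|_1\le b_t$. The radius $b_t$ plays the role of the surrogate dual set of \cite{ld26}, but it is set by the data.

\begin{theorem}
\label{t:pd}
Suppose that (A1)--(A5) hold and $0<\eps\le1/2$. Run \eqref{e:alg1}--\eqref{e:alg2} in either of the following cases:

(i) the scores are \eqref{e:score1} and $\eps\ge\max\{4(L^k\delta)^{1/(k+3)},\,H,\,\eps_m\}$;

(ii) $w_i=1/d$, the scores are \eqref{e:score2}, and $\eps\ge\max\{4(d^2L^k\delta)^{1/(k+3)},\,1/d,\,d\eps_m\}$.

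\noindent Then $\Err_n\le C\chi^2\eps$ for every $n>JW$.
\end{theorem}

\subsection{Analysis of the Scenario Algorithm}

The primal-dual algorithm relearns the responses in every epoch. When $\delta_\nu\ll\delta$ it is better to store them. Since the joint law matters, we store whole scenarios.

Now set $W=\lceil K/\eps^3\rceil$. At each time $s$, each asset is independently \emph{probed} with probability $\eps$, in which case it receives a uniform input $\xi_{s,i}\in\clA$. Otherwise we put $\xi_{s,i}=\emptyset$. The controller records
\[
Z_{s,i}(a):=\frac K\eps\,\ind\{\xi_{s,i}=a\}\,x_i^{(s)}(a,\gamma_s),\qquad
\hat r_s:=\hat y_s-\sum_iw_ix_{s,i},
\]
and, for $n\ge W$, forms the convex functions of $p\in\clP$
\[
\hat f_j^{(n)}(p):=\frac1W\sum_{s=n-W+1}^ng_j^{(n)}\big(\hat r_n+Y_s(p)\big),\qquad
Y_s(p):=\sum_iw_i\sum_ap_i(a)Z_{s,i}(a).
\]
At time $n+1$, the assets that are not probed draw their inputs independently according to
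\begin{equation}
\bar p_{n+1}\in\arg\min_{p\in\clP}\big\{\hat f_0^{(n)}(p):\ \hat f_j^{(n)}(p)\le53\chi\eps,\ 1\le j\le M\big\}.
\label{e:scen}
\end{equation}
If $n<W$ or this convex program is infeasible, they use the uniform law.

\begin{lemma}
\label{t:uniform}
Suppose that (A1)--(A4) hold, $KH\le\eps^2$, $W\delta_\nu\le\eps$, and $\eps_m\le\eps$. For each $n\ge W$, with probability at least $1-\eps$,
\[
\max_{0\le j\le M}\ \sup_{p\in\clP}\big|\hat f_j^{(n)}(p)-f_j^{(n)}(p)\big|\le49\chi\eps .
\]
\end{lemma}

The supremum covers all $K^d$ inputs in $\clA^d$, yet $W$ depends on neither $d$ nor $m$.

\begin{theorem}
\label{t:scen}
Suppose that (A1)--(A5) hold, $0<\eps\le1/2$, and
\[
\eps\ge\max\big\{2(L^k\delta_\nu)^{1/(k+4)},\ 2(L^kH)^{1/(k+2)},\ \delta,\ \eps_m\big\}.
\]
Then the scenario algorithm satisfies $\Err_n\le C\chi\eps$ for every $n>W$.
\end{theorem}

\subsection{Minimax Tracking Error}

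Fix $d,k,M,L,\delta,\delta_\nu,\eps_m$ and equal sizes $w_i=1/d$. Define
\[
\clE:=\inf_{\text{controllers}}\ \sup_{\text{instances}}\ \limsup_{n\to\infty}\Err_n,\qquad
\eps_*:=\min\big\{1,(L^k\delta)^{\frac1{k+3}},(L^k\delta_\nu)^{\frac1{k+4}}\big\}.
\]
The instances satisfy (A1)--(A5) and may have any output dimension. The controllers may know the fixed parameters, correlate inputs across assets, and use unlimited memory and computation.

\begin{theorem}
\label{t:lower}
The following bounds hold.

(i) If $\delta_\nu>0$, then $\clE\ge c\,\eps_*/\log(32/\eps_*)$. Instances with $m=2$ suffice.

(ii) $\clE\ge\max\{\delta,\eps_m\}/6$. Instances with $m=1$ suffice.

(iii) If $d\ge200$ and $\delta_\nu\ge2^{-d/20}$, then $\clE\ge c/d$. The instances have $m=d$.
\end{theorem}

\begin{corollary}
\label{t:minimax}
Consider either of the following cases:

(a) $\delta_\nu=\delta\ge2^{-d/20}$, $d\ge200$, and $\bar\eps:=\min\{1,(L^k\delta)^{1/(k+3)}+1/d+\eps_m\}$;

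(b) $\bar\eps:=\min\{1,\eps_*+\delta+\eps_m\}>0$ and $d\ge L^k\bar\eps^{\,-(k+2)}$.

\noindent Then
\[
\frac{c\,\bar\eps}{\log(32/\bar\eps)}\ \le\ \clE\ \le\ Ck^2\,\bar\eps\,\log^2\frac{2ML}{\bar\eps}.
\]
\end{corollary}

For $k=L=1$ and $\eps_m=0$, case (b) has three regimes. Up to logarithms, the error is $\delta^{1/4}$ when $\delta_\nu\ge\delta^{5/4}$, it is $\delta_\nu^{1/5}$ when $\delta^5\le\delta_\nu\le\delta^{5/4}$, and it is $\delta$ when $\delta_\nu\le\delta^5$.

Locality cannot simply be dropped. A network without it is a single asset with a $dk$-dimensional input. For $L=1$ and $\delta_\nu=\delta$, Theorem~\ref{t:lower}(i) then keeps the error bounded away from zero unless $\delta$ is exponentially small in $d$.

\section{Illustrative Example}
\label{s:example}

We consider a variant of the virtual power plant in \cite{ld26} with on/off loads. The discussion is analytical.

\head{Setup:}
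Load $i$ sheds one unit when its incentive $u_i\in[0,1]$ reaches a random reservation price $\tau_i\in(0,1]$, so that $\Phi_i=\ind\{u_i\ge\tau_i\}$. Each $\tau_i$ has a density bounded by $L_0$, and the joint law is arbitrary. With $y=r_n+d^{-1}\sum_i\Phi_i$ and a bounded reference $P_n$, the operator solves
\[
\min_u\ \E\Big[\frac1d\sum_iu_i\Phi_i\Big]\quad\text{subject to}\quad\E[y]=P_n,\qquad\E|y-P_n|^2\le\eps_P .
\]
Assume that this problem is feasible and that $P_n>r_n$. The equality constraint, written as two inequalities, admits no strictly feasible point. The second constraint depends on the correlations between loads.

\head{Results:}
If the distribution is held fixed, the constraints do not depend on $u$. The regularized Lagrangian of \cite{ld26} then depends on $u$ only through $d^{-1}\sum_iu_i\E[\Phi_i]+\frac\mu2\|u\|^2$, with $\mu>0$. Hence $u=0$ is the only stable input, for any regularization and any dual set. No load is shed, and the reference is missed by $P_n-r_n$.

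After the payments are appended to the output and the problem is rescaled, (A1)--(A2) hold with $k=1$, $M=3$, and $L=O(L_0)$. Under (A3)--(A4), Theorem~\ref{t:pd} gives the minimum payment and meets both constraints to within $\widetilde O((L_0\delta)^{1/4}+1/d+\eps_m)$. If the law of the reservation prices is time-invariant, Theorem~\ref{t:scen} gives $\widetilde O(\delta+\eps_m+(L_0/d)^{1/3})$.

\section{Technical Proofs}
\label{s:proofs}

Assumptions (A1)--(A4) give
\begin{equation}
|f_j^{(n)}|\le3,\qquad|g_j^{(n)}(\hat y_n)|\le4,\qquad|f_j^{(n+1)}-f_j^{(n)}|\le3\delta .
\label{e:basic}
\end{equation}
Rounding every $u_i$ to $\clA$ changes each $f_j^{(n)}$ by at most $\eps/2$. By continuity and (A5), there is therefore a deterministic $u^\circ_n\in\clA^d$ with
\begin{equation}
f_0^{(n)}(u_n^\circ)\le f_n^*+\eps/2,\qquad f_j^{(n)}(u_n^\circ)\le\eps/2\quad(1\le j\le M).
\label{e:round}
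\end{equation}
We also use $2\le K\le(2L/\eps)^k$.

\subsection{The Primal-Dual Algorithm}

\begin{proof}[Proof of Lemma~\ref{t:convex}]
Condition on $\clF_n$ and drop the indices $n,j$. Couple $u\sim p$ and $u'\sim q$ so that the pairs $(u_i,u_i')$ are independent of one another and of $\gamma$, with $\Prob(u_i\ne u_i')=\frac12\|q_i-p_i\|_1$. Let $y,y'$ be the two outputs under the same $\gamma$, and let $y^{-i}:=y-w_ix_i(u_i,\gamma)$. Convexity of $g$ and the bound $\|\nabla g(y)-\nabla g(y^{-i})\|\le w_i$ give
\[
g(y')-g(y)\ge\sum_iw_i\nabla g(y^{-i})^\tp\big(x_i(u_i',\gamma)-x_i(u_i,\gamma)\big)-2\sum_iw_i^2\ind\{u_i\ne u_i'\}.
\]
By locality, $(y^{-i},\gamma)$ is independent of $(u_i,u_i')$. With $\ell_i^\circ(a):=\E[\nabla g(y^{-i})^\tp x_i(a,\gamma)]$, it follows that
\[
f(q)-f(p)\ge\langle\ell^\circ,q-p\rangle-\sum_iw_i^2\|q_i-p_i\|_1 .
\]
Since the entries of $q_i-p_i$ sum to zero, it remains to find constants $c_i$ with $|\ell_i(a)-c_i-\ell_i^\circ(a)|\le w_i+\eps_s$ for all $a$. For \eqref{e:score1}, take $c_i=1$ and use $\|\hat y-y^{-i}\|\le w_i+\eps_m$. For \eqref{e:score2}, take $c_i=d(4+\E g(y^{-i}))$ and use
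\[
\big|g(\hat y)-g(y^{-i})-w_i\nabla g(y^{-i})^\tp x_i(u_i,\gamma)\big|\le\eps_m+w_i^2/2 .\qedhere
\]
\end{proof}

For the rest of this subsection, assume the hypotheses of Theorem~\ref{t:pd}. Since $W\le2^{k+1}S^2L^k\eps^{-(k+2)}$, both cases imply
\[
W\delta\le\eps,\qquad2H+\eps_s\le3\eps,\qquad\eps_m\le\eps .
\]
Also $J\le\chi$ and $J\eps\le1$, so $\rho\le9$. Fix an epoch and use local time. Here $f_j^{(0)}$ refers to the step before the epoch, and equals $f_j^{(1)}$ in the first epoch. Define the $\clF_t$-measurable quantities
\[
A_{t,j}(q):=\E[g_j^{(t)}(\hat y_t)\mid\clF_t]+\langle\ell_{t,j},q-p_t\rangle,\qquad
V_t:=\sum_iw_i\sum_a\frac{q_{t,i}(a)}{p_{t,i}(a)}\ge1 .
\]
Then $\E[\hat A_{t,j}\mid\clF_t]=A_{t,j}(q_t)$, and Lemma~\ref{t:convex} gives
\begin{equation}
A_{t,j}(q)\le f_j^{(t)}(q)+7\eps\qquad(q\in\clP).
\label{e:minor}
\end{equation}

We can write $\hat A_{t,j}-\rho$ as a term of magnitude at most $S+13\le5S$, plus the nonnegative term $\sum_iw_is_{t,j,i}\,q_{t,i}(u_{t,i})/p_{t,i}(u_{t,i})$. By Jensen's inequality, the latter has conditional second moment at most $S^2V_t$. As $\eps W\ge4S^2$, we obtain
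\begin{equation}
\theta(\hat A_{t,j}-\rho)\ge-\tfrac12,\qquad\E[(\hat A_{t,j}-\rho)^2\mid\clF_t]\le52S^2V_t .
\label{e:moments}
\end{equation}
In particular, $\kappa_t$ stays positive. Since $q_1$ is uniform, $p_{t,i}(a)\ge1/(2KW)$, so all random variables below are bounded.

The first lemma collects three pathwise bounds.

\begin{lemma}
\label{t:path}
For $1\le T\le W$,

(i) $\sum_{t\le T}V_t\le2KW\chi$;

(ii) $\theta\sum_{t\le T}\sum_{j=1}^M\lambda_{t,j}(\hat A_{t,j}-\rho)\ge b_{T+1}-2$;

(iii) $(W+T)f_j^{(T)}(p_T)\le Wf_j^{(0)}(p_0)+\sum_{t\le T}A_{t,j}(q_t)+13\eps T$ for $0\le j\le M$.
\end{lemma}

\begin{proof}
Part (i). Fix $i,a$ and let $Q_t=\sum_{\tau\le t}q_{\tau,i}(a)$. Then $p_{t,i}(a)\ge Q_t/(2W)$, and
\[
\sum_{t\le T}\frac{q_{t,i}(a)}{Q_t}\le1+\log\frac{Q_T}{Q_1}\le1+\log(KW)\le\chi .
\]
Sum over $a$ and average over $i$.

Part (ii). Let $X_t=\|\kappa_t\|_1$. The left side equals $\sum_{t\le T}(X_{t+1}-X_t)/b_t$. The number $b_{t+1}=\max\{b_t,\sqrt{X_{t+1}}\}$ minimizes $b+X_{t+1}/b$ over $b\ge b_t$. Hence
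\[
\Big(b_{t+1}+\frac{X_{t+1}}{b_{t+1}}\Big)-\Big(b_t+\frac{X_t}{b_t}\Big)\le\frac{X_{t+1}-X_t}{b_t}.
\]
Sum over $t$ and use $b_1=X_1=1$.

Part (iii). We have $(W+t-1)(p_{t-1}-p_t)=p_t-q_t$. Apply Lemma~\ref{t:convex} with $q=p_{t-1}$ and multiply by $W+t-1$. The error term becomes at most $3\eps\max_i\|p_{t,i}-q_{t,i}\|_1\le6\eps$, so
\begin{align*}
(W+t)f_j^{(t)}(p_t)&\le(W+t-1)f_j^{(t)}(p_{t-1})+f_j^{(t)}(p_t)+\langle\ell_{t,j},q_t-p_t\rangle+6\eps\\
&\le(W+t-1)f_j^{(t-1)}(p_{t-1})+A_{t,j}(q_t)+6W\delta+\eps_m+6\eps .
\end{align*}
The claim follows by telescoping.
\end{proof}

The next lemma shows that the growth of the dual variables pays for the extra primal regret they cause.

\begin{lemma}
\label{t:epoch}
Let $T\le W$, $u^\circ\in\clA^d$, and $f^\circ\le3$ be deterministic. Suppose that $A_{t,0}(u^\circ)\le f^\circ+\rho$ and $A_{t,j}(u^\circ)\le\rho$ for all $t\le T$ and $j\ge1$. Then
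\[
\E\sum_{t\le T}\big(A_{t,0}(q_t)-f^\circ-\rho\big)\le16\chi\eps W,\qquad
\E\max_{j\ge1}\Big[\sum_{t\le T}\big(A_{t,j}(q_t)-\rho\big)\Big]_+\le40\chi^2\eps W .
\]
\end{lemma}

\begin{proof}
The rates $\eta_t=\alpha/b_t$ are nonincreasing and the losses $\hat\ell_{t,i}$ are nonnegative. The exponential-weights bound therefore gives, pathwise,
\begin{equation}
\sum_{t\le T}\langle\hat\ell_t,q_t-u^\circ\rangle\le\frac{\log K}{\eta_T}+\sum_{t\le T}\frac{\eta_t}2\langle\hat\ell_t^{\,2},q_t\rangle ,
\label{e:hedge}
\end{equation}
where the square is entrywise. To check this for one asset, let $\Psi_t(\eta)=-\eta^{-1}\log\big(K^{-1}\sum_a\exp(-\eta\sum_{\tau\le t}\hat\ell_\tau(a))\big)$. This is nonincreasing in $\eta$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)\ge q_t^\tp\hat\ell_t-\frac{\eta_t}2q_t^\tp\hat\ell_t^{\,2}$. Finally, $\Psi_T(\eta_T)\le\sum_{t\le T}\hat\ell_t(a)+\eta_T^{-1}\log K$ for every $a$.

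Since $1+\|\lambda_t\|_1\le2b_t$, we have $\E[\langle\hat\ell_t^{\,2},q_t\rangle\mid\clF_t]\le4S^2b_t^2V_t$. By Lemma~\ref{t:path}(i) and $S^2K\le\eps^2W$, the right side of \eqref{e:hedge} has mean at most
\[
\big(\chi/\alpha+4\alpha S^2KW\chi\big)\E b_T\le R\,\E b_T,\qquad R:=4\chi\eps W=\frac1{2\theta}.
\]
On the left side, the hypotheses on $u^\circ$ give
\[
\E[\langle\hat\ell_t,q_t-u^\circ\rangle\mid\clF_t]\ge A_{t,0}(q_t)-f^\circ-\rho+\sum_{j=1}^M\lambda_{t,j}\big(A_{t,j}(q_t)-\rho\big).
\]
By Lemma~\ref{t:path}(ii), the last term, summed over $t$, has mean at least $2R(\E b_{T+1}-2)$. As $b_T\le b_{T+1}$,
\begin{equation}
\E\sum_{t\le T}\big(A_{t,0}(q_t)-f^\circ-\rho\big)+R\,\E b_{T+1}\le4R .
\label{e:master}
\end{equation}
This proves the first claim. Each summand in \eqref{e:master} is at least $-(S+16)\ge-5S$, so we also get $\E b_{T+1}\le4+5S/(4\eps)\le W$.

For the second claim, use \eqref{e:moments} and $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$. These show that
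\[
N_{t+1,j}:=\frac1{M\kappa_{t+1,j}}\exp\Big(\sum_{\tau\le t}\big[\theta(A_{\tau,j}(q_\tau)-\rho)-104\,\theta^2S^2V_\tau\big]\Big)
\]
is a supermartingale with $N_{1,j}=1$. We have $\kappa_{T+1,j}\le b_{T+1}^2$, and $104\,\theta^2S^2\sum_tV_t\le4$ by Lemma~\ref{t:path}(i). Hence, for every $j\ge1$,
\[
\theta\sum_{t\le T}\big(A_{t,j}(q_t)-\rho\big)\le4+\log M+2\log b_{T+1}+\log\Big(1+\sum_{j'}N_{T+1,j'}\Big).
\]
The right side is nonnegative and does not depend on $j$. By Jensen's inequality, its mean is at most $4+\log M+2\log W+\log(1+M)\le5\chi$. Divide by $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pd}]
Fix $n>JW$. Consider the epoch containing $n$, up to time $n$, and the $J$ complete epochs before it. At all of these times, each $f_j$ differs from $f_j^{(n)}$ by at most $3\delta(J+1)W\le3(J+1)\eps$. By \eqref{e:round} and \eqref{e:minor}, Lemma~\ref{t:epoch} applies in each of these epochs with $u^\circ=u_n^\circ$ and $f^\circ=f_n^*$.

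Within any one of them, let
\[
e_T:=\max\Big\{\E f_0^{(T)}(p_T)-f_n^*,\ \E\max_{j\ge1}[f_j^{(T)}(p_T)]_+\Big\}\in[0,6].
\]
Lemmas~\ref{t:path}(iii) and~\ref{t:epoch} give
\[
e_T\le\frac W{W+T}\,e_0+40\chi^2\eps+\rho+13\eps\le\frac W{W+T}\,e_0+67\chi^2\eps .
\]
The factor is $1/2$ for a complete epoch and at most $1$ for the last one. Therefore $\Err_n\le6\cdot2^{-J}+3\cdot67\chi^2\eps\le207\chi^2\eps$.
\end{proof}

\subsection{The Scenario Algorithm}

We use two published inequalities.

\emph{Vector contraction} \cite{mau16}. Let $h:\R^m\to\R$ be $1$-Lipschitz and let $v_s(p)\in\R^m$ be a bounded deterministic family. Let $\sigma_s$ be independent uniform signs, and $\sigma_s'$ independent uniform vectors in $\{\pm1\}^m$. Then
\[
\E\sup_p\sum_s\sigma_sh(v_s(p))\le\sqrt2\,\E\sup_p\sum_s\sigma_s'^\tp v_s(p).
\]

\emph{Talagrand's inequality}, in the form of \cite[Thm.~4]{mas00}. Let $X_s$ be independent, and let $h$ range over a countable class with $|h|\le B$ and $\sum_s\mathrm{Var}\,h(X_s)\le\sigma^2$. Put $U=\sup_h|\sum_s(h(X_s)-\E h(X_s))|$. Then, for $z>0$,
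\[
\Prob\big(U\ge2\E U+\sigma\sqrt{8z}+35Bz\big)\le e^{-z}.
\]

\begin{proof}[Proof of Lemma~\ref{t:uniform}]
Fix $j$ and put $h(v)=g_j^{(n)}(r_n+v)-g_j^{(n)}(r_n)$. Replacing $\hat r_n$ by $r_n$ changes $\hat f_j^{(n)}$ by at most $\eps$. By locality, $Y_s(\cdot)$ is a function of $(\xi_s,\gamma_s)$ alone. These functions are therefore independent across $s$, although they are collected in closed loop.

\emph{Bias.} Fix $p$ and condition on $\gamma_s$. Both $Y_s(p)$ and $\sum_iw_ix_i^{(s)}(u_i,\gamma_s)$, with $u\sim p$, are sums of independent vectors, and they have the same mean $\bar v$. Their total variances are at most $KH/\eps$ and $H$, and both of these are at most $\eps$. By (A1), any random vector $v$ with mean $\bar v$ satisfies
\[
0\le\E h(v)-h(\bar v)\le\tfrac12\E\|v-\bar v\|^2 .
\]
So the two means of $h$ differ by at most $\eps/2$. Replacing $x_i^{(s)}$ by $x_i^{(n)}$ in the second sum costs at most $W\delta_\nu\le\eps$. Hence
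\[
\sup_p|\hat f_j^{(n)}(p)-f_j^{(n)}(p)|\le\frac52\eps+\frac UW,\qquad
U:=\sup_p\Big|\sum_s\big(h(Y_s(p))-\E h(Y_s(p))\big)\Big| .
\]

\emph{Mean of $U$.} Adjoin the index $p=0$, with $Y_s(0)=0$. Then $U$ is at most the sum of two nonnegative one-sided suprema. Symmetrization and vector contraction give
\[
\E U\le4\sqrt2\,\E\sup_p\sum_s\sigma_s'^\tp Y_s(p)\le4\sqrt2\sum_iw_i\,\E\max_a\Big|\sum_s\sigma_s'^\tp Z_{s,i}(a)\Big| .
\]
The supremum has separated across assets, which removes the dependence on $d$. Let $N_i(a)$ count the times in the window with $\xi_{s,i}=a$. It is binomial with mean $\bar N=W\eps/K\ge\eps^{-2}$, so
\[
\E\max_aN_i(a)\le\log\sum_a\E e^{N_i(a)}\le\log K+(e-1)\bar N\le2\chi\bar N .
\]
Given the data, $\sum_s\sigma_s'^\tp Z_{s,i}(a)$ is sub-Gaussian with variance proxy $(K/\eps)^2N_i(a)$. Since $\log(2K)\le\chi$, the maximal inequality yields
\[
\frac{\E U}W\le\frac{4\sqrt2}{\bar N}\sqrt{2\chi\cdot2\chi\bar N}\le12\chi\eps .
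\]

\emph{Concentration.} We have $|h(Y_s(p))|\le K/\eps$ and $\E h(Y_s(p))^2\le1+KH/\eps\le2$. By continuity, $p$ may be restricted to a countable dense set. Talagrand's inequality with $z=\chi$ shows that, with probability at least $1-e^{-\chi}$,
\[
U/W\le24\chi\eps+4\sqrt{\chi/W}+35\eps^2\chi\le46\chi\eps .
\]
A union bound over $j$ completes the proof, because $(M+1)e^{-\chi}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:scen}]
The conditions on $\eps$ imply those of Lemma~\ref{t:uniform}. Fix $n\ge W$ and suppose that the event of that lemma holds. By \eqref{e:basic} and \eqref{e:round}, $u^\circ_{n+1}$ is feasible in \eqref{e:scen}, with value at most $f_{n+1}^*+53\chi\eps$. Using the lemma and \eqref{e:basic} once more,
\[
f_0^{(n+1)}(\bar p_{n+1})\le f_{n+1}^*+105\chi\eps,\qquad f_j^{(n+1)}(\bar p_{n+1})\le105\chi\eps\quad(j\ge1).
\]
Probing changes each of these values by at most $2\eps$. The complementary event contributes at most $6\eps$ to $\Err_{n+1}$.
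\end{proof}

\subsection{The Lower Bounds}

In each part, we fix a controller and draw the instance at random. Errors are bounded, so by the reverse Fatou lemma, the limit superior of the error averaged over instances is at most the controller's worst-case limit superior. We write $a^1$ for the first coordinate of $a$.

In parts (i) and (iii) we take $r_n=0$, $\hat y_n=y_n$, and $g_j\equiv0$ for $j\ge1$. Time is cut into blocks of length $2B$, indexed by $t=-B,\dots,B-1$. Hidden labels $v_1,\dots,v_d$ are drawn independently, and afresh for each block.

\begin{proof}[Proof of Theorem~\ref{t:lower}(i)]
The idea is that a good input appears slowly in a region that is expensive to explore, after which the expense disappears quickly. Let $\eps=\eps_*/32$ and $z=\eps/(64\log(1/\eps))$. Suppose, for a contradiction, that the worst-case limit superior is below $z$.

\emph{Instances.} Divide $[1/2,1]^k$ into $K'=\lfloor L/(4\eps)\rfloor^k$ equal cubes with interiors $Q_1,\dots,Q_{K'}$. Their side is at least $2\eps/L$, and $K'\ge\max\{8,(L/(8\eps))^k\}$. Let $\phi_v$ be a tent function of height one that vanishes outside $Q_v$ and is $(L/\eps)$-Lipschitz for $\|\cdot\|_\infty$. Put $\phi_0=0$. Each label $v_i$ is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,K'\}$. Let
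\[
B=\lceil\eps/\delta_\nu\rceil,\qquad h_t=[\eps-\delta_\nu|t|]_+,\qquad\Delta_t=\min\{1,\delta|t|\}.
\]
With $\gamma$ uniform on $[0,1]^d$, set
\[
x_i^{(t)}(a,\gamma)=\tfrac12\Big(\ind\big\{\gamma_i\le\tfrac12-h_t\phi_{v_i}(a)\big\},\ a^1\Big),\qquad
g_0^{(t)}(y)=\tfrac12\,(1,\Delta_t)^\tp y .
\]
Assumptions (A1)--(A5) hold, also across blocks because $h_{\pm B}=0$. Moreover,
\[
f_0^{(t)}(u)=\frac1{4d}\sum_i\Big[\frac12-h_t\phi_{v_i}(u_i)+\Delta_tu_i^1\Big],
\]
so the optimality gap is a sum of nonnegative terms, one per asset. Fix a block so late that the averaged gap is at most $z$ throughout it.

\emph{Exploration is rare.} Let $\Prob_{i,v}$ be the law conditional on $v_i=v$ in this block, and put
\[
\vartheta_t=\frac1d\sum_i\Prob_{i,0}\big(u_{t,i}\in[1/2,1]^k\big).
\]
The assets with label $0$ contribute at least $\Delta_t\vartheta_t/16$ to the averaged gap. Thus $\vartheta_t\le\min\{1,16z/\Delta_t\}$ for $t<0$. Separating the times with $|t|>1/\delta$,
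\[
N:=\sum_{t=-B+1}^{-1}\vartheta_t\le\frac{16z\eps}{\delta_\nu}+\int_0^{1/\delta}\min\Big\{1,\frac{16z}{\delta t}\Big\}dt
=\frac{16z\eps}{\delta_\nu}+\frac{16z}\delta\Big(1+\log\frac1{16z}\Big)\le\frac{\eps^2}{\delta_\nu}+\frac\eps\delta .
\]

\emph{The good input is missed.} Restrict $\Prob_{i,v}$ to all other labels, the seeds, and the observations before $t=0$. The laws $\Prob_{i,0}$ and $\Prob_{i,v}$ differ only in the Bernoulli observations of asset $i$ at times $-B<t<0$ with $u_{t,i}\in Q_v$. Each such observation has relative entropy at most $-\frac12\log(1-4\eps^2)\le4\eps^2$. By the chain rule,
\[
\frac1{dK'}\sum_i\sum_{v\ge1}\mathrm{KL}(\Prob_{i,0}\|\Prob_{i,v})\le\frac{4\eps^2N}{K'}
\le4\cdot8^k\Big(\frac{\eps^{k+4}}{L^k\delta_\nu}+\frac{\eps^{k+3}}{L^k\delta}\Big)\le\frac{8^{k+1}}{32^{k+3}}\le\frac18 .
\]
By Pinsker's and Jensen's inequalities, the average of $\Prob_{i,v}(u_{0,i}\in Q_v)$ over $i$ and $v\ge1$ is at most $1/K'+1/4\le1/2$. At $t=0$, an asset with label $v\ge1$ that misses $Q_v$ contributes $\eps/(4d)$ to the gap. The averaged gap is therefore at least $\eps/16>z$, a contradiction.
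\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(ii)]
Take $x_i(a,\gamma)=a^1$, $g_0(y)=-y$, and $g_j(y)=y-1/2$ for $j\ge1$. If $|r_n|\le1/2$, then $f_n^*=-1/2$. Let
\[
\zeta_n=\E\Big[\frac1d\sum_iu_{n,i}^1\,\Big|\,\clF_n\Big]+r_n-\frac12 .
\]
The gap is $-\E\zeta_n$ and the violation is $\E[\zeta_n]_+$, so $\E|\zeta_n|\le3\,\Err_n$.

First let the $r_n$ be independent and uniform on $\{\pm\delta/2\}$, with $\hat y_n=y_n$. The conditional mean in $\zeta_n$ is independent of $r_n$, so the average of $|\zeta_n|$ is at least $\delta/2$. Next let $r_n\equiv r$ be uniform on $\{\pm\eps_m/2\}$, with $\hat y_n=y_n-r$. The same argument gives $\eps_m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(iii)]
We hide the optimum in a dependence among the responses that is invisible until most inputs are correct.

\emph{A linear code.} Let $N=\lfloor2d/3\rfloor$. Given $z_1,\dots,z_d\in\mathbb F_2^N$, call $I\subseteq\{1,\dots,d\}$ \emph{dependent} if $(z_i)_{i\in I}$ is linearly dependent. For independent uniform $z_i$, a fixed $I$ is dependent with probability at most $2^{|I|-N}$. We can therefore fix the $z_i$ so that a uniformly random $I$ is dependent with probability at most
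\[
2^{-N}(3/2)^d\le2^{1-d/13}.
\]
For $\omega\in\mathbb F_2^N$, define the codeword $\sigma(\omega)\in\{\pm1\}^d$ by $\sigma_i(\omega)=(-1)^{z_i^\tp\omega}$. Let $\mathcal K$ be the convex hull of the vectors $\sigma(\omega)/d$, and set
\[
g_0(y)=\min_{y'}\big\{\mathrm{dist}(y',\mathcal K)+\tfrac12\|y-y'\|^2\big\}.
\]
This function is nonnegative, satisfies (A1), and equals $\frac12\mathrm{dist}(y,\mathcal K)^2$ when that distance is at most $1$.

\emph{Instances.} Let $B=\lceil1/\delta_\nu\rceil$ and $h_t=[1-\delta_\nu|t|]_+$, and let $v$ be uniform on $\{0,1\}^d$. The shock consists of independent uniform variables $\omega\in\mathbb F_2^N$, $\zeta\in\{\pm1\}^d$, and $\tau\in[0,1]^d$. The response of asset $i$ to the input $a$ is
\[
\Phi_i=\begin{cases}\sigma_i(\omega)&\text{if }\tau_i\le h_t\,(1-|a^1-v_i|),\\ \zeta_i&\text{otherwise.}\end{cases}
\]
Let $x_i$ be $\Phi_i$ times the $i$th unit vector, so that $y=\Phi/d$. Since $\E|\sigma_i(\omega)-\zeta_i|=1$, assumptions (A2)--(A5) hold. At $t=0$, the choice $u_i^1=v_i$ makes $\Phi$ a codeword, so the optimal value is $0$.

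\emph{The responses look uniform.} Fix a block and condition on the history before it. Let
\[
I_t=\{i:\tau_{t,i}\le1-|u_{t,i}^1-v_i|\}.
\]
If $I_t$ is not dependent, then $(\sigma_i(\omega_t))_{i\in I_t}$ are independent uniform signs. In that case $\Phi_t$ is uniform on $\{\pm1\}^d$, conditionally on the past, $v$, $u_t$, and $\tau_t$.

Consider a reference loop in which the same controller is fed independent uniform sign vectors. The two loops can be coupled so that they agree before the first step at which $I_t$ is dependent. In the reference loop, $u_t$ is independent of $(v,\tau_t)$, so $I_t$ is a uniformly random subset. The probability that the loops differ at some time $-B\le t\le0$ is thus at most
\[
(B+1)\,2^{1-d/13}\le6\cdot2^{d/20-d/13}\le1/2 .
\]

\emph{Uniform responses are costly.} For uniform $\Phi$, Hoeffding's inequality gives
\[
\Prob\Big(\max_\omega\sigma(\omega)^\tp\Phi\ge0.98d\Big)\le2^Ne^{-0.98^2d/2}\le e^{-0.018d}\le1/4 .
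\]
Outside this event, every $y'\in\mathcal K$ satisfies $\|y-y'\|\ge\Phi^\tp(y-y')/\sqrt d\ge0.02/\sqrt d$. In the true loop, therefore, $g_0(y_0)\ge2\cdot10^{-4}/d$ with probability at least $1/4$. The averaged gap is at least $5\cdot10^{-5}/d$ at the center of every block.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{t:minimax}]
The lower bound follows by applying Theorem~\ref{t:lower} to the largest term in $\bar\eps$. In case (a), note that $\eps_*=\min\{1,(L^k\delta)^{1/(k+3)}\}$.

If $\bar\eps>1/8$, the upper bound follows from $\Err_n\le6$. Otherwise put $\eps=4\bar\eps$. In case (a), apply Theorem~\ref{t:pd}(i). In case (b), we have $H\le\bar\eps$ and $(L^kH)^{1/(k+2)}\le\bar\eps$. Apply Theorem~\ref{t:pd}(i) if $\eps_*=(L^k\delta)^{1/(k+3)}$, and Theorem~\ref{t:scen} otherwise. In all cases, $\chi\le Ck\log(2ML/\bar\eps)$.
\end{proof}

\section{Conclusions}

For networks of small assets with bounded, local responses that are Lipschitz in mean, and with smooth convex output functions, feedback can track the global optimum of the constrained decision-dependent problem. This holds at any sensitivity and without Slater's condition or a dual bound. We determined the minimax error up to logarithms in the two cases of Corollary~\ref{t:minimax}. The bounds need not match for networks of intermediate size when $\delta_\nu\ll\delta$. The sharp dependence on $d$ also remains open for a fixed number of outputs, and for controllers that observe only the output.

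\end{document}
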